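# A Universal Local-Time Law for the Spike Count of Generic Conductance-Based Integrate-and-Fire Neurons with Slow Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrate-and-fire neurons with any number of synaptic channels and nonlinear voltage gating, when the synaptic time $\tau_s$, in units of the effective membrane time, is large. We assume diffusive conductances with nondegenerate noise, a multichannel form of Fox's uniformity condition, and a refractory period at most polylogarithmic in $\tau_s$. We prove that the conductance path determines the spike count over a time $\tau_s$ with a mean error of order $\tau_s^{1/3}$, up to logarithms. The count is the integral of the frozen firing rate plus a local time on the surface where firing begins. The weight of the local time is given by one function of one variable, which is the same for all such neurons, and we find the first two terms of its expansion. The inputs need not be stationary and may depend on the neuron's own spikes. The law also gives the transfer function in the transition region for strong Poisson input, with fixed synaptic time constants and a vanishing refractory period.

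## I. INTRODUCTION

Mean-field descriptions of neural networks need a rule that converts synaptic input into output spikes. For white noise, the stationary rule follows from a one-dimensional Fokker-Planck equation [1]. Synaptic filtering adds one variable for each channel, and that solution is lost.

For fast synapses, boundary-layer theory gives the first effect of filtering, for both current-based [2] and conductance-based [3] input. In high-conductance states, however, the membrane can be faster than the synapses. The standard rule is then adiabatic: one evaluates the deterministic firing rate at the instantaneous input [4,5]. For a leaky neuron with one stationary Gaussian current, van Vreeswijk and Farkhooi [6] obtained a formal correction of order $1/\tau_s$, by an expansion that holds away from the onset of firing.

Becker and Idiart [7] proposed a method for generic neurons, with several channels and nonlinear gating, based on the Fox theory of colored noise [8]. They left three questions open. Their equation treats time-dependent input only for fast synapses. Its boundary value at the threshold is unknown. Finally, Fox's uniformity condition fails in their NMDA model, and the meaning of this failure is unclear.

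Here we address these questions for slow synapses, short refractory periods and nondegenerate diffusive input. Under a multichannel form of Fox's condition, Theorem 1 gives the spike count along individual input paths. It identifies the whole first correction to the adiabatic rule, with a remainder smaller by a power of $\tau_s$, in terms of one universal function. Theorem 2 expands that function, and Proposition 3 shows that the condition cannot be dropped. Sections IV and V treat stationary rates, Poisson input, the density at threshold and NMDA gating.

The proof uses the monotonicity of spike maps [9]. It is related in spirit to local-time limits for functionals of sampled diffusions [10]. Theorem 2 uses Lindley's recursion [11] and two classical constants, the Gaussian ladder-height constant [12] and the Milne extrapolation length [13].

## II. GENERAL MODEL

The neuron of Ref. [7] obeys
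$$
\tau_L\dot V=-(V-E_L)-\sum_{i=1}^n g_i(t)\,s_i(V)(V-E_i). \tag{1}
$$
Each conductance $g_i$ decays with time constant $\tau_i$ and jumps by $w_i$ at the points of an independent Poisson process of rate $K_i\nu_i$. When $V$ reaches $\theta$, a spike is emitted and $V$ is held at $V_r<\theta$ for a time $\tau_r$. The conductances are not reset.

We write the dynamics as $\dot V=F(V,g)$, and allow functions $F$ other than (1). The number of spikes in $(0,t]$ is $N_t$, and $\Delta=\theta-V_r$ is fixed. The unit of time is comparable to the effective membrane time constant, and $\tau_s$ is the synaptic timescale in this unit. Throughout, $\tau_s$ is large and $L=\log\tau_s$.

## III. MEAN-FIELD ANALYSIS

### A. Conductance

We first take diffusive conductances, and return to Poisson input in Sec. IV B. Let
$$
g_t=\bar g+\omega\gamma_t,\qquad d\gamma_t=\tau_s^{-1}b_t\,dt+\tau_s^{-1/2}\sigma(\gamma_t)\,d\mathcal W_t, \tag{2}
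$$
where $\mathcal W$ is a multidimensional Brownian motion and $\sigma$ is bounded and Lipschitz. The drift $b_t$ is any progressively measurable process with $|b_t|\le C(1+|\gamma_t|)$. It may therefore contain modulated input rates or feedback from filtered spike trains. We assume
$$
|\bar g|\le C,\qquad \tau_s^{-C}\le\omega\le1,\qquad \tau_r\le L^C,\qquad \mathbb E\,e^{c(|\gamma_0|^2+V_0^2)}\le C. \tag{3}
$$
The typical change of $g$ in unit time is $\epsilon=\omega/\sqrt{\tau_s}$.

The positive constants $c,C$ may change from line to line, and depend only on the constants in the hypotheses. We write $x\lesssim y$, or $x=O^*(y)$, when $|x|\le CL^Cy$. An event is *negligible* if its probability is smaller than every power of $1/\tau_s$.

### B. Membrane Potential and Fox's Condition

The velocity at threshold and the rate of its quadratic variation are
$$
a(g)=F(\theta,g),\qquad Q=\epsilon^2\,|\sigma(\gamma)^{\mathsf T}\nabla a(g)|^2 .
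$$
We write $a_t=a(g_t)$. The potential ranges over an interval $I\ni V_r$ with upper end $\theta$. If $I$ has a finite lower end, we require $F\ge0$ there. Fix a closed set $\Omega\subset\mathbb R^n$ of conductances. For $V\in I$ and $g$ within distance $c$ of $\Omega$, we assume the following.

**(H1)** The derivatives of $F$ of orders one to three are bounded, $|a(g)|\le C(1+|g|)$, and $F\ge c(\theta-V)-C(1+|g|)$.

**(H2)** $\partial_VF\le-c$ wherever $|F|\le c$.

**(H3)** $Q\ge c\epsilon^2$ wherever $|a|\le c$.

For one channel, $F=W(V)+h(V)\eta$, and at a zero of $F$ we have $\partial_VF=W'-h'W/h$. Fox's uniformity condition,
$$
1-\tau_i\,(W'-h'W/h)>0,
$$
holds for all $\tau_i$ exactly when this slope is nonpositive. Thus (H2) is its strict multichannel form.

Following $F$ downward from $\theta$, (H2) gives
$$
F(V,g)\ge c\min\{1,\ a(g)+\theta-V\}\qquad\text{if }a(g)\ge0. \tag{4}
$$
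With frozen conductances, the neuron therefore fires at the rate
$$
f(g)=\Big[\tau_r+\int_{V_r}^{\theta}\frac{dV}{F(V,g)}\Big]^{-1}
$$
when $a>0$, and $f=0$ otherwise. On the *onset surface* $\Gamma=\{a=0\}$ we define
$$
\tau=-\frac1{\partial_VF(\theta,g)},\qquad
\Lambda=\frac{\tau_r}{\tau}+\log\frac{\Delta}{\sqrt{Q\tau^3}}+\int_{V_r}^{\theta}\Big[\frac1{\tau F(V,g)}-\frac1{\theta-V}\Big]dV. \tag{5}
$$
The integrand is bounded and Lipschitz in $g\in\Gamma$. It vanishes when $F$ is linear in $V$. By the hypotheses, $c\le\tau\le C$, $e^\Lambda\ge c/\epsilon$ and $\Lambda\lesssim1$.

### C. Transfer Function

The *reference neuron* with parameter $\Lambda\ge2$ obeys
$$
\dot v=-v+B_t .
$$
It has threshold $0$, reset value $-e^{\Lambda}$ and no refractory period. It starts at its reset value, and $B$ is a standard Brownian motion from $0$. Its frozen rate is $f_\Lambda(b)=1/\log(1+e^\Lambda/b)$ for $b>0$, and zero otherwise. With $T_A$ the exit time of $B$ from $(-A,A)$, define
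$$
G_\Lambda(A)=\mathbb E\Big[N_{T_A}-\int_0^{T_A}f_\Lambda(B_t)\,dt\Big],\qquad
\mathcal C(\Lambda)=\frac{G_\Lambda(e^\Lambda/2)}{e^\Lambda/2}. \tag{6}
$$
No property of the original neuron enters the function $\mathcal C$.

Let $\mathcal L_t$ be the semimartingale local time of $a_t$ at zero. We write $\delta(a_t)\,dt$ for $d\mathcal L_t/Q$.

**Theorem 1.** *Assume (2), (3) and (H1)–(H3). Let $t_*$ be the smaller of $\tau_s$ and the exit time of $g$ from $\Omega$. Then*
$$
\mathbb E\sup_{t\le t_*}\left|N_t-\int_0^tf(g_s)\,ds-\int_0^t\sqrt{\frac Q\tau}\;\mathcal C(\Lambda)\,\delta(a_s)\,ds\right|\le C\,\tau_s^{1/3}L^{C}, \tag{7}
$$
*where $Q$, $\tau$ and $\Lambda$ are evaluated at $g_s$.*

**Theorem 2.** *As $\Lambda\to\infty$,*
$$
\mathcal C(\Lambda)=\frac{c_1}{\sqrt\Lambda}-\frac{c_2}{\Lambda}+o\Big(\frac1\Lambda\Big),\qquad
c_1=\frac{|\zeta(1/2)|}{\sqrt{2\pi}},\quad c_2=\frac{|\zeta(1/2)|}{\sqrt2}. \tag{8}
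$$

When the conductances fluctuate across $\Gamma$, the last term in (7) has size $\sqrt{\tau_s/\Lambda}$. It then exceeds the error by a power of $\tau_s$.

**Proposition 3.** *Suppose $F(V_*,g_*)=0$ and $\partial_VF(V_*,g_*)>0$ at an interior potential $V_*$. Take $\bar g=g_*$, $\gamma_0=0$, a fixed $\tau_r$, and an input (2) without feedback. For suitable $V_r$ and $\theta$, no functional of the input approximates the spike count on $[0,\tau_s]$ with mean maximal error $o(\tau_s)$ for all initial potentials.*

*Proof.* Choose $V_1<V_*<V_r<\theta$ close together. For $g$ near $g_*$ we have $F(V_1,g)<0$, and $F\ge c$ on $[V_r,\theta]$. With probability at least $1/2$, $g$ stays in this neighborhood for a time $c\tau_s$. During that time a neuron started at $V_1$ is silent, while one started at $V_r$ emits a number of spikes proportional to $\tau_s$. ∎

### D. Dynamics Away from the Onset

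**Lemma 4.** *Two neurons share $\theta,V_r,\tau_r$ and have velocities $F^-(V,t)\le F^+(V,t)$, both Lipschitz in $V$ and positive at $V_r$. If both start at or above $V_r$, then $N_t^-\le N_t^++1$.*

*Proof.* We show by induction that spike $j$ of the $+$ neuron comes no later than spike $j+1$ of the $-$ neuron. Consider the moment when the $-$ neuron is released after its spike $j$. The $+$ neuron has either emitted spike $j$ already, or is evolving freely at a potential at least $V_r$. In the second case, comparison of scalar differential equations shows that it reaches $\theta$ no later. ∎

Set
$$
R_t=N_t-\int_0^tf(g_s)\,ds,\qquad m_t=\frac{\epsilon^2}{(|a_t|+\epsilon)^2}.
$$

**Lemma 5.** *Let $V_0\ge-L$. As long as $|\gamma|\le2L$ and $g$ stays within distance $c$ of $\Omega$,*
$$
R_t=U_t-U_0+\int_0^t\beta_s\,ds+M_t,\qquad |U|\lesssim1,\qquad |\beta|+\frac{d\langle M\rangle}{dt}\lesssim m+\frac1{\tau_s}, \tag{9}
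$$
*where $M$ is a continuous martingale. If $a$ does not change sign between stopping times $S\le S'$ in this range, with $\mathbb ES'<\infty$, then*
$$
\mathbb E\Big[\int_S^{S'}m_t\,dt\,\Big|\,\mathcal F_S\Big]\lesssim1+\frac{\mathbb E[S'-S\mid\mathcal F_S]}{\tau_s}. \tag{10}
$$

*Proof.* By (H1), the quantities $\theta-V$, $|F|$ and $f$ are all $O^*(1)$.

For $a\ge\epsilon$, let $D$ be the time to the next spike with $g$ frozen. It equals the remaining refractory time plus $\int_V^\theta dV'/F$. By (4), $D\lesssim1$ and $1/F\lesssim1/a$. Differentiation under the integral gives $|\nabla_g^jD|\lesssim a^{-j}$ for $j=0,1,2$. The same bounds hold for $1/f$, and hence for the phase $fD$.

Choose smooth cutoffs $\chi_0,\chi_1$ with $\chi_0$ supported in $[-1,2]$, $\chi_1$ supported in $[1,\infty)$, and $\chi_0+\chi_1=1$ on $[0,\infty)$. Put
$$
U=\chi_1(a/\epsilon)\,fD+\chi_0(a/\epsilon)\,\frac{\theta-V}{\Delta}.
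$$
At a spike $a\ge0$, and both $fD$ and $(\theta-V)/\Delta$ jump from $0$ to $1$. Thus $U$ jumps by exactly one. Between spikes, its time derivative at frozen $g$ is $-f+O^*(\mathbf 1_{|a|\le2\epsilon})$.

Also $|\nabla_g^jU|\lesssim(|a|+\epsilon)^{-j}$, and the drift of $g$ is $O^*(\epsilon/\sqrt{\tau_s})$. The remaining drift terms in Itô's formula are therefore $O^*(m+\sqrt{m/\tau_s})$, and the quadratic variation has rate $O^*(m)$. This proves (9).

For (10), apply Itô's formula to $\log(1+|a|/\epsilon)$, which is $O^*(1)$. No local time appears, because $a$ keeps its sign. The first-order drift is $O^*(\sqrt{m/\tau_s})$. The second-order drift is at most $-cm+C/\tau_s$, by (H3) and because $m\le C/\tau_s$ when $|a|\ge c$. Young's inequality bounds their sum by $-cm/2+O^*(1/\tau_s)$. Taking expectations gives (10). ∎

The reference neuron has this form, with $V=e^{-\Lambda}v$, $g=e^{-\Lambda}B$ and $\epsilon=e^{-\Lambda}$. Its input has no drift, and $Q=\epsilon^2$ everywhere. Up to time $T_{e^\Lambda/2}$, Lemma 5 therefore holds for it without the terms in $1/\tau_s$, and with powers of $\Lambda$ in place of powers of $L$. In this range Lemma 4 also applies, its interspike intervals exceed one, and $f_\Lambda\le1$.

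**Lemma 6.** *For $1\le A\le e^\Lambda/2$,*
$$
|G_\Lambda(A)-A\,\mathcal C(\Lambda)|\le\Lambda^C .
$$
*In particular, $|\mathcal C(\Lambda)|\le\Lambda^C$.*

*Proof.* Let $A'=e^\Lambda/2$. Split $[0,T_{A'}]$ into cycles, in which $|B|$ goes from $0$ to $A$ and then to $0$ or $A'$. The number of cycles is geometric with mean $A'/A$.

In the first part of a cycle, the conditional mean increment of $R$ is $G_\Lambda(A)+O(1)$, by Lemma 4. In the second part it is $O(\Lambda^C)$, by Lemma 5. Hence
$$
G_\Lambda(A')=\frac{A'}{A}\big[G_\Lambda(A)+O(\Lambda^C)\big].
$$
The last assertion is the case $A=1$. ∎

### E. Dynamics Near the Onset

In this subsection and the next, $A=\tau_s^{1/6}$. The values (5) then satisfy $e^\Lambda\ge cA^3$ and $\Lambda\lesssim1$. For a shift $\rho>0$, let $N^\pm$ count the spikes of reference neurons with inputs $B\pm\rho$, and let $N^0$ be the unshifted count.

**Lemma 7.** *Let $v\in[-e^\Lambda,0]$ be reset from $0$ to $-e^\Lambda$, and suppose that between resets*
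$$
\frac{dv}{du}=-v+B_u+O^*\big(A^{-1}+A^{-2}|v|\big),\qquad |B_u|\le A. \tag{11}
$$
*There is a deterministic $\rho\lesssim1/A$ such that, for every input path, the spike count of $v$ satisfies $N^-\le N\le N^++1$. For Brownian input,*
$$
\big|\mathbb EN^\pm_{T_A}-\mathbb EN^0_{T_A}\big|+\mathbb E\int_0^{T_A}\big[f_\Lambda(B+\rho)-f_\Lambda(B-\rho)\big]du\lesssim1. \tag{12}
$$

*Proof.* Measure $u$ from a reset. Equation (11) gives $|v_u|\le e^{\Lambda-(1-\alpha)u}+3A$ with $\alpha\lesssim A^{-2}$. Until the next spike, variation of constants then yields
$$
v_u=-e^{\Lambda-u}+\int_0^ue^{-(u-r)}B_r\,dr+O^*\big(A^{-1}+A^{-2}u\,e^{\Lambda-(1-\alpha)u}\big).
$$
Let $u_1=\Lambda-\log(4A)$. Before $u_1$ the first term dominates, so no spike occurs, either for $v$ or for shifted reference neurons reset at the same time. After $u_1$ the error is $O^*(1/A)$. A shift of the input changes the linear solution by $\pm\rho(1-e^{-u})$, which exceeds this error for a suitable $\rho\lesssim1/A$.

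The next spike of $v$ therefore lies between those of the two shifted neurons. If $v$ starts above the reset value, the lower bound on $v_u$ still holds. The next spike of a reference neuron is nondecreasing in its reset time, because its velocity at reset is positive. Induction over spikes gives $N^-\le N\le N^++1$.

The expected occupation density of $B$ before $T_A$ is $A-|b|$. Since $f_\Lambda$ is monotone and at most one, the integral in (12) is at most $2\rho A$.

The process $B+\rho$ reaches $0$ or $A+\rho$ in mean time $\rho A$. It reaches $A+\rho$ first with probability at most $\rho/A$, while $\mathbb EN^0_{T_A}\le A^2$. After reaching $0$ it is a new Brownian motion. Its exit times from $(-A,A)$ and from $(\rho-A,\rho+A)$ both lie between $T_{A-\rho}$ and $T_{A+\rho}$, whose means differ by $4\rho A$. Lemma 4 and the bound on interspike intervals give
$$
|\mathbb EN^+_{T_A}-\mathbb EN^0_{T_A}|\le C(1+\rho A).
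$$
The other sign is treated in the same way. ∎

For constant input, the lemma places the frozen rate between $f_\Lambda(B-\rho)$ and $f_\Lambda(B+\rho)$. A reference neuron with a nearby parameter $\Lambda'$ satisfies (11) after $v$ is multiplied by $e^{\Lambda-\Lambda'}$. Lemmas 6 and 7 thus imply
$$
|\mathcal C(\Lambda')-\mathcal C(\Lambda)|\lesssim A^{-1}\qquad\text{if }|\Lambda'-\Lambda|\lesssim A^{-2}. \tag{13}
$$

### F. Proof of Theorem 1

By Gronwall's inequality, $\sup_{t\le\tau_s}|\gamma_t|$ has Gaussian tails. The event that it reaches $L$, or that $V_0<-L$, is thus negligible. Each term in (7) has an $L^2$ norm bounded by a power of $\tau_s$. For $N$ and $\int f$ this follows from (H1), and for the local time from Tanaka's formula. We may therefore assume $V_0\ge-L$, and stop $t_*$ when $|\gamma|$ reaches $L$.

**Blocks.** A *block* begins at a time $S<t_*$ at which $a=0$ and no block is running. Freeze $\tau,Q,\Lambda$ at $g_S$ and put $u=(t-S)/\tau$. Define the standard Brownian motion
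$$
B_u=\frac{\epsilon\,\nabla a(g_S)^{\mathsf T}\sigma(\gamma_S)\,(\mathcal W_t-\mathcal W_S)}{\sqrt{Q\tau}} .
$$
The block ends at $u=T_A$. It is aborted earlier if one of the following bounds fails:
$$
u<A^2L^2,\qquad |\gamma_t-\gamma_S|<L^3A^{-2},\qquad \Big|\frac{a_t}{\sqrt{Q\tau}}-B_u\Big|<\frac{L^6}{A}. \tag{14}
$$

An abort has conditional probability at most $Ce^{-cL^2}$. For the first bound this is the tail of $T_A$. For the other two it follows from the exponential martingale inequality. Indeed, while the first two bounds hold, the difference in the third has diffusion coefficient $O(L^3A^{-2})$ and drift $O(LA^{-3})$. Aborts therefore have a negligible effect on the expectations below.

The intervals outside the blocks are *gaps*. In a gap, $a$ keeps its sign and no local time accumulates. Lemma 5 applies throughout, including to the end of a block that runs past $t_*$.

**Normal form in a block.** By (4) and (14), $F\ge c$ for $V\le V_r$. The potential thus enters $[V_r,\theta]$ within a time $O^*(1)$ and stays there. By Lemma 4, this initial period changes the counts being compared by $O^*(1)$.

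Put $x=\theta-V$ and $\phi(x)=F(\theta-x,g_S)$, and define the linearizing coordinate
$$
H(x)=x\exp\int_0^x\Big[\frac1{\tau\phi(y)}-\frac1y\Big]dy .
$$
On $[0,\Delta]$ we have $H\asymp x$, $H'=1+O(x)$ and $H'\phi=H/\tau$. Moreover,
$$
\dot x=-\phi(x)-a_t+O\big(x\,|g_t-g_S|\big),\qquad |a_t|+|g_t-g_S|\lesssim A^{-2}.
$$
It follows that $v=-H(x)/\sqrt{Q\tau^3}$ satisfies (11).

By (5), the value of $v$ at $V_r$ is $-e^{\Lambda-\tau_r/\tau}$. During a refractory period, we let $v$ move from $-e^\Lambda$ to this value according to $dv/du=-v$. Since $|v|\ge cA^3$ there, (11) continues to hold.

Lemma 7 now bounds the spike count between $N^-$ and $N^+$, up to $O^*(1)$. The same argument with the conductances frozen at $g_t$ gives
$$
f_\Lambda(B_u-\rho)\le\tau f(g_t)\le f_\Lambda(B_u+\rho).
$$
By (12) and Lemma 6, the conditional mean increment of $R$ over the block is
$$
G_\Lambda(A)+O^*(1)=A\,\mathcal C(\Lambda)+O^*(1). \tag{15}
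$$

**Local time in a block.** Tanaka's formula and (14) show that the conditional mean increment of $\mathcal L$ is
$$
\sqrt{Q\tau}\,\big[A+O^*(1/A)\big]. \tag{16}
$$
At the points of $\Gamma$ visited during the block, $\tau$, $Q/\epsilon^2$ and $\Lambda$ differ from their frozen values by $O^*(A^{-2})$. By (13) and (16), the last term of (7) also has conditional mean increment $A\,\mathcal C(\Lambda)+O^*(1)$.

Let $Z_t$ be the expression inside the absolute value in (7). By (15), its conditional mean increment over a block is $O^*(1)$.

We also need a second moment. In a block $m\le C/(1+B^2)$, and each Brownian local time at $T_A$ has $L^2$ norm at most $CA$. Hence $\|\int m\,dt\|_2\le CA$. By (9) and Tanaka's formula, the supremum of $|Z_t-Z_S|$ over the block has conditional $L^2$ norm $O^*(A)$.

**Summation.** Let $J$ be the number of blocks. Tanaka's formula bounds the mean total local time by $O^*(\omega)$. By (16), each block contributes at least $c\epsilon A$ in conditional mean. Therefore
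$$
\mathbb EJ\lesssim\frac{\omega}{\epsilon A}=A^2 .
$$
There are at most $J+1$ gaps, of total length at most $\tau_s$. By Lemma 5 and Doob's inequality, they contribute $O^*(1+\mathbb EJ)$ to $\mathbb E\sup|Z|$. The conditional means of the blocks contribute $O^*(\mathbb EJ)$.

The centered block increments form a martingale and contribute $O^*(A\sqrt{\mathbb EJ})$. An unfinished block obeys the same bound, since the largest block supremum is at most the square root of the sum of their squares. The total is $O^*(A^2)=O^*(\tau_s^{1/3})$. ∎

### G. The Universal Function

We now prove Theorem 2. Near the onset, the reference neuron is silent for a time close to $\Lambda$ after each spike. It then waits until its filtered input is positive. The first effect produces $c_1$ and the second produces $c_2$. We begin with the classical facts that describe them.

**The Gaussian walk.** Start a random walk with standard normal steps at $y\ge0$. Let $O_y$ be its distance below zero at the first step at which it is nonpositive. Then [12]
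$$
\mathbb EO_0^2=2c_1\,\mathbb EO_0 .
$$
The ladder heights have a density and exponential moments. By the renewal theorem with exponential remainder [14], $\mathbb EO_y$ and $\mathbb EO_y^2$ are bounded and converge exponentially fast as $y\to\infty$. Put
$$
\psi(y)=2c_1\mathbb EO_y-\mathbb EO_y^2,\qquad \Psi(y)=y^2+2c_1y+\psi(y).
$$
Then $\Psi(0)=0$, and conditioning on the first step $\xi$ gives
$$
\mathbb E\,\Psi\big((y+\xi)^+\big)=\Psi(y)+1. \tag{17}
$$
We use (17) to extend $\Psi$, and with it $\psi$, to $y<0$. As a Gaussian convolution, $\Psi$ is smooth, and $\Psi''$ is bounded.

**The filtered input.** Let $\dot X=B-X$ and $\eta=B-X$, so that $d\eta=-\eta\,dt+dB$. Let $T^x$ be the time at which $X$ first reaches $x$ from below. The solution of the Milne problem for the Kramers equation [13] gives, in these units,
$$
\mathbb E\,\eta_{T^0}\to c_2\qquad\text{as }X_0\to-\infty\text{ with }\eta_0=0. \tag{18}
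$$

We need a tail bound to accompany (18). For $X\le0$, the function $e^X(e^\eta-e)^2+e^2(1-e^X)$ is nonnegative. Its drift is $e^{B}[(2-\eta)e^\eta-e]\le0$, and it exceeds $e^B$ when $B\ge2$. The supermartingale inequality gives
$$
\mathbb P\Big(\sup_{t\le T^0}B_t\ge r\Big)\le\big(e^{X_0+2\eta_0}+e^2\big)e^{-r},\qquad r\ge2. \tag{19}
$$

As a consequence, (18) holds uniformly for $B_0\le-4\lambda$ and $|\eta_0|\le\lambda$ as $\lambda\to\infty$. Indeed, $\eta$ first vanishes after a time that is $O(\log\lambda)$ in probability. Until then $X$ is monotone, and at that time $X=B\le-3\lambda$ with probability tending to one. Equation (19) supplies uniform integrability.

**One interspike interval.** Now take $A=\Lambda^p$, with $p$ a large fixed number. Set
$$
\lambda=(\log\Lambda)^2,\qquad t_\pm=\Lambda\pm\lambda,\qquad \kappa=\frac{c_2}{\sqrt\Lambda},\qquad c_*=\frac{c_1-\kappa}{\sqrt\Lambda},\qquad Y=\frac B{\sqrt\Lambda}.
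$$
For the rest of this subsection, "negligible" refers to powers of $1/\Lambda$, and $\tilde O$ hides powers of $\log\Lambda$. Let $\ell$ be the local time of $B$ at zero, and put
$$
\Phi_t=\int_0^tf_\Lambda(B_s)\,ds+c_*\ell_t .
$$

Start at a spike with $B_0=b\in[0,A]$, and take $X_0=b$. The next spike occurs at
$$
T=\inf\{t:\ X_t\ge(e^\Lambda+b)e^{-t}\},
$$
and $B_T\ge0$. After $t_+$, the moving threshold lies in $(0,1/\Lambda)$. By (19), the supremum of $B$ over $[t_+,T]$ has an exponential tail, uniformly in $b$ and $\Lambda$.

Thus every $L^q$ norm of $\sup_{t\le T}B_t$ is $O(b+\sqrt\Lambda)$. The processes $\ell$ and $\int\mathbf 1_{B>0}\,dt$ are the compensators of $2B^+$ and $(B^+)^2$. Their $L^q$ norms at $T$ are therefore $O(b+\sqrt\Lambda)$ and $O(b^2+\Lambda)$. Since $f_\Lambda(B)\le1+B^+$, these bounds justify optional stopping and the removal of negligible events below.

We estimate
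$$
\mathcal E(b)=\mathbb E\big[\Phi_T+\psi(Y_T-\kappa)\big]-\psi(Y_0-\kappa)-1 .
$$

Suppose first that $b\ge\lambda\sqrt\Lambda$. Outside a negligible event, $B$ and $X$ stay within $\lambda\sqrt\Lambda/2$ of $b$ on $[0,2\Lambda]$. Both $T$ and $1/f_\Lambda(B_t)$ then equal $1/f_\Lambda(b)+O(\lambda\sqrt\Lambda/b)$. No local time accumulates, and $\psi$ changes by $O(e^{-c\lambda})$. Hence
$$
\mathcal E(b)=\tilde O\big(b^{-1}\Lambda^{-1/2}\big). \tag{20}
$$

Suppose next that $b\le\lambda\sqrt\Lambda$. For $\Lambda^{-2}\le B\le\Lambda$ we have $\Lambda f_\Lambda(B)=1+\tilde O(1/\Lambda)$. By Tanaka's formula, the mean time spent in $(0,\Lambda^{-2})$ before $T$ is $\tilde O(\Lambda^{-3/2})$. The two compensator identities then give
$$
\mathbb E\Phi_T=\mathbb EY_T^2-Y_0^2+2(c_1-\kappa)(\mathbb EY_T-Y_0)+\tilde O(1/\Lambda).
$$
Equivalently,
$$
\mathcal E(b)=\mathbb E\Psi(Y_T-\kappa)-\Psi(Y_0-\kappa)-1+\tilde O(1/\Lambda). \tag{21}
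$$

Outside a negligible event, we have $T>t_-$, $|\eta|\le\lambda$ on $[0,t_+]$, and $|B_t-B_{t_-}|\le\lambda$ on $[t_-,t_+]$. We compare $\Psi(Y_T-\kappa)$ with $\Psi((Y_{t_-}-\kappa)^+)$ in three cases.

1. *$B_{t_-}>4\lambda$.* Then $T\le t_+$. By Itô's formula, the conditional means differ by $O(\lambda/\Lambda)$.

2. *$|B_{t_-}|\le4\lambda$.* This has probability $\tilde O(\Lambda^{-1/2})$. Outside a negligible event $B_T\le5\lambda$, so both quantities are $\tilde O(\Lambda^{-1/2})$.

3. *$B_{t_-}<-4\lambda$.* The second quantity is zero. Here $X<0$ on $[t_-,t_+]$, so $T^0\le T\le T^{1/\Lambda}$, where the hitting times are taken after $t_-$. Since $B^+$ is a submartingale, the conditional mean of $B_T$ lies between those of $B_{T^0}$ and $B_{T^{1/\Lambda}}$. By (18), both are $c_2+o(1)$. Since
$$
\Psi(Y_T-\kappa)=\Psi'(0)\,\frac{B_T-c_2}{\sqrt\Lambda}+\tilde O(1/\Lambda),
$$
the first quantity has conditional mean $o(\Lambda^{-1/2})$. This case has probability at most $e^{-b^2/2\Lambda}$.

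The variable $Y_{t_-}$ is Gaussian with mean $Y_0$ and variance $1-\lambda/\Lambda$. By (17),
$$
\mathbb E\Psi\big((Y_{t_-}-\kappa)^+\big)=\Psi(Y_0-\kappa)+1+\tilde O(1/\Lambda).
$$
Substitution in (21) gives, uniformly for $b\le\lambda\sqrt\Lambda$,
$$
|\mathcal E(b)|\le\tilde O(1/\Lambda)+o(\Lambda^{-1/2})\,e^{-b^2/2\Lambda}. \tag{22}
$$

**Summation over spikes.** Let $\sqrt\Lambda\le r\le A$. With probability at least $c$, a spike with $b\le r$ is followed by a time $\Lambda/2$ without spikes during which $|B|\le2r$. The mean time spent in that range before $T_A+\Lambda$ is $O(rA)$. The mean number of such spikes before $T_A$ is therefore $O(rA/\Lambda)$.

Summing (20) and (22) over dyadic ranges of $b$ shows that
$$
\mathbb E\sum_{\text{spikes before }T_A}|\mathcal E(b)|=o(A/\Lambda).
$$
In the sum over intervals, the bounded terms $\psi$ telescope.

It remains to control the interval that contains $T_A$. The increment of $\Phi$ over any interval has conditional $L^4$ norm at most $\Lambda^2$. For small $b$ this follows from the moment bounds above, and for large $b$ the increment is at most $2$ outside a negligible event. The mean number of intervals is $O(A^2)$, so the largest increment has mean $O(\Lambda^2\sqrt A)$.

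Since $\mathbb E\ell_{T_A}=A$, we obtain
$$
G_\Lambda(A)=c_*A+o(A/\Lambda)+O(\Lambda^2\sqrt A).
$$
For $p$ large enough, Lemma 6 gives (8). ∎

## IV. CONDUCTANCE-BASED INTEGRATE-AND-FIRE NEURON

In the notation of Ref. [7], the diffusion approximation of (1) is
$$
\dot V=W(V)+\sum_ih_i(V)\eta_i,\qquad \langle\eta_i(t)\eta_j(t')\rangle=\frac{\delta_{ij}}{2\tau_i}e^{-|t-t'|/\tau_i}.
$$
The velocity $a$ is then Gaussian with mean $W(\theta)$ and variance $\sigma_a^2$, where
$$
\sigma_a^2=\sum_i\frac{h_i(\theta)^2}{2\tau_i},\qquad Q=\sum_i\frac{h_i(\theta)^2}{\tau_i^2}.
$$
Put $\tau_{\rm eff}=2\sigma_a^2/Q$. The mean of $\delta(a)$ is the Gaussian density at zero, so averaging (7) leads to
$$
\nu\simeq\langle f\rangle+\frac{e^{-W(\theta)^2/2\sigma_a^2}}{\sqrt{\pi\,\tau\,\tau_{\rm eff}}}\;\mathcal C(\Lambda). \tag{23}
$$
Here $\langle f\rangle$ is the Gaussian average of the frozen rate, and $\nu$ is any limit point of $\mathbb EN_t/t$ as $t\to\infty$. We prove (23) in two settings.

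### A. Additive Noise

**Corollary 8.** *Let $W=(\mu-V)/\tau$, and let the $h_i$ be constant in $V$. Fix $\mu$, $\tau$, $\tau_r$, the ratios $\tau_i/\tau_s$ and the positive variances $h_i^2/2\tau_i$. Then (23) holds with error $O(\tau_s^{-2/3}L^C)$.*

*Proof.* Take $g_i=h_i\eta_i$, $\omega=1$ and $\Omega=\mathbb R^n$. For a neuron started at $V_r$,
$$
\theta-V_t\le C+C\int_0^te^{-(t-s)/\tau}|g_s|\,ds .
$$
Hence (3) holds at every starting time. Apply Theorem 1 on consecutive intervals of length $\tau_s$. ∎

The second term of (23) comes from the onset region, which the expansion in Ref. [6] leaves out. By Theorem 2 it is larger than any term of order $1/\tau_s$.

### B. Multiplicative Noise

We now treat the Poisson model (1) itself, in physical units, with smooth gating functions $s_i\ge0$. Fix $\tau_L$ and all the $\tau_i$, and use the strong-coupling scaling
$$
K_i\nu_i=Kr_i,\qquad w_i=\hat w_i/\sqrt K .
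$$
The $\hat w_i>0$ are fixed, and the $r_i$ stay in a compact subset of $(0,\infty)$. Measuring time in units of $\tau_L/\sqrt K$ and dividing the conductances by $\sqrt K$ gives
$$
F=K^{-1/2}(E_L-V)+\sum_ig_is_i(V)(E_i-V),\qquad \bar g_i=\hat w_ir_i\tau_i .
$$

**Corollary 9.** *Suppose that (H2) holds in a fixed ball around $\bar g$, and that $s_i(\theta)(E_i-\theta)\ne0$ for some $i$. Suppose also that the neuron is in its transition region, $a(\bar g)=O(K^{-1/2})$, and that $\tau_r\le K^{-1/2}(\log K)^C$. Then the Poisson-driven neuron satisfies (23), in physical units, with error $O(K^{1/6}(\log K)^C)$. Here $\tau$ and $\Lambda$ are evaluated at the point of $\Gamma$ nearest to $\bar g$, and $\langle f\rangle$ is restricted to the ball.*

The two terms of (23) have orders $K^{1/2}$ and $K^{1/4}$, up to logarithms.

*Proof.* In the scaled units, $\tau_s=\sqrt K$ and $\omega=K^{-1/2}$. After shrinking the ball, (4) gives $F\ge c$ for $V\le V_r$.

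A unit Poisson process $\Pi$ and a Brownian motion $B$ can be coupled [15] so that, for all $T\ge2$ and $x>0$,
$$
\mathbb P\Big(\sup_{t\le T}|\Pi_t-t-B_t|>C\log T+x\Big)\le Ce^{-cx}.
$$
Apply this to each channel, backward from the end of a window of length $\tau_s$, and integrate the synaptic filter by parts. With probability $1-O(K^{-10})$, the stationary Poisson and Gaussian conductances then stay in the ball and differ by $O(K^{-1}\log K)$ throughout the window.

On this event, Lemma 4 bounds the Poisson count, up to $O(1)$, between the counts of two Gaussian neurons started at $V_r$. Their velocities are $F\pm\rho_K$, with $\rho_K=CK^{-1}\log K$. An initial potential below $V_r$ only costs a bounded time. The complementary event contributes $o(1)$, since the count is at most $C\tau_s(1+\sup|g|)$.

Theorem 1 applies to both Gaussian neurons. For $a\ge2\rho_K$, the shift changes $f$ by $O^*(\rho_K/a)$. The density of $a$ is $O(1/\omega)$, so $\langle f\rangle$ changes by $O^*(\rho_K/\omega)=O^*(1/\tau_s)$. The density of $a$ at the onset changes by the same relative amount.

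Outside a negligible event, $\tau$ and $\Lambda$ vary by $O^*(\omega)$ over the visited part of each onset surface. By (13), freezing them changes the rate by $O^*(\tau_s^{-2/3})$. Returning to physical units multiplies all errors by $\sqrt K/\tau_L$. ∎

### C. Stationary Probability Distribution

For a stationary state, put $P(\theta^-)=\liminf_{x\downarrow0}x^{-1}\,\mathbb P(V>\theta-x)$.

**Corollary 10.** *In the setting of Corollary 8, $P(\theta^-)\to\infty$ as $\tau_s\to\infty$.*

*Proof.* Before a spike with velocity $a$, the potential spends a time at least $(1-o(1))x/a$ above $\theta-x$ as $x\to0$. Let $\varphi(g)$ be continuous, with compact support in $\{a>0\}$ and $0\le\varphi\le1/a$. Fatou's lemma gives
$$
P(\theta^-)\ge\tau_s^{-1}\,\mathbb E\int_0^{\tau_s}\varphi(g_t)\,dN_t .
$$
On the timescale $\tau_s$, the law of $g$ is fixed, and Theorem 1 gives $\tau_s^{-1}\sup|R_t|\to0$ in mean. Approximation by Riemann sums then yields $\liminf P(\theta^-)\ge\langle\varphi f\rangle$. Since $f\sim1/[\tau\log(1/a)]$ as $a\downarrow0$, the supremum over $\varphi$ is infinite. ∎

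Thus, in this limit, neither the condition $P(\theta)=0$ nor any bounded boundary value gives the true density at threshold.

## V. NMDA INTEGRATE-AND-FIRE

We check (H2) for the NMDA model of Ref. [7]. In millivolts, $E_E=0$, $E_L=-60$, $E_I=-80$ and $\theta=-50$. The gating function [16] is
$$
s(V)=\big[1+e^{-0.062V}/3.57\big]^{-1}.
$$
We absorb the mixing factors into the AMPA and NMDA conductances $g_A$ and $g_N$.

**Proposition 11.** *If $g_A,g_N\ge0$ and $0\le g_I\le200$, then $\partial_VF<0$ at every zero of $F$ with $V\le\theta$.*

*Proof.* Put $E=(E_L+g_IE_I)/(1+g_I)$, so that $E\ge-79.901$. At a zero of $F$,
$$
(g_A+g_Ns)|V|=(1+g_I)(V-E),
$$
and in particular $V\ge E$. Using $s'=0.062\,s(1-s)$ and $g_A\ge0$, we find
$$
\tau_L\,\partial_VF\le-(1+g_I)\big[1-(V-E)\,y(V)\big],\qquad y=0.062(1-s)-\frac1{|V|}.
$$
On $[-80,-50]$ we have $-8.6\times10^{-4}\le y'<0$, and $0.0334<y(-50)<0.03342$. Therefore $(V+79.901)\,y(V)$ is increasing. Its value at $-50$ is less than $0.9993$. ∎

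By compactness, (H1) and (H2) hold with $I=[-80,-50]$ for every compact $\Omega$ in the interior of this range. Theorem 1 thus covers this gating, without linearization, when the channels are slow and the noise satisfies (H3).

This also interprets the failure of Fox's condition reported in Ref. [7]. The quantity $W'-h_i'W/h_i$ is the slope $\partial_VF$ at the conductance for which channel $i$ alone cancels the mean drift. By Proposition 11, it can be positive below threshold only if a conductance there is negative, or if $g_I>200$. The reported failure therefore does not indicate an unstable equilibrium within the range above.

## VI. CONCLUSION

For slow diffusive conductances and a short refractory period, and under (H1)–(H3), the spike count of a generic neuron follows the pathwise law (7). Beyond the frozen rate, the channels, gating, reset and refractory period enter only through three quantities on the onset surface: $Q$, $\tau$ and $\Lambda$. A single computation of $\mathcal C$, from the reference neuron in (6), serves for every such model and for non-stationary input.

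The result has limits. It does not cover channels as fast as the membrane, refractory periods comparable to the synaptic times, or bistable gating. We do not claim that the exponent $1/3$ is optimal. Since $\Lambda$ grows slowly and the two terms of (8) cancel at $\Lambda=\pi$, numerical work should use the full function $\mathcal C$. We have not compared the formulas with simulations.
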